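\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,bm}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\proof{{\noindent\bf Proof.}\quad}
\def\A{{\bf A}}
\def\X{{\bf X}}
\def\E{\mathrm{E}}
\def\M{\mathcal{M}}
\def\bms{{\bm\Sigma}}
\def\sgn{\mathrm{sign}}

\title{Testing Alphas That Are Sparse in Unknown Independent Components: Optimal Rates and the Role of Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-type tests of alphas need a basis in which the alpha vector is sparse. We study linear factor pricing models in which only $m$ of the $N$ independent shocks behind the errors are priced, and the well-conditioned matrix that mixes the shocks is unknown. The shocks are independent over the $T$ periods and have power-law tails of index $\nu$. We take $T$ polynomial in $N$ and average power over the direction of the $m$ premia. For $2<\nu<4$ we prove that the smallest detectable value of $T\bm\alpha^\top\bms^{-1}\bm\alpha$ is, up to logarithmic factors,
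\[
\min\Big(\sqrt N,\ m\max\Big[1,\ \min\Big\{(N/T)^{2/(4-\nu)},\ N/(mT)^{2/\nu}\Big\}\Big]\Big).
\]
One test attains this rate without knowing $m$, $\nu$ or the error covariance $\bms$. A polynomial-time version suffices when $T\ge N^b$ for a fixed $b>\nu/4$. The lower bound holds for Student shocks with $\bms$ known. Heavy tails thus make it possible to beat the sum-type rate $\sqrt N$ by a power of $N$ even when $T\ll N$. For $\nu\ge4$ the rate is instead, up to logarithmic factors, $\sqrt N$ when $T\le N/\log^6N$ and $\min(\sqrt N,m)$ when $T\ge N\log N$.
\end{abstract}

\section{Introduction}

A linear factor pricing model explains the returns of $N$ securities over $T$ periods by $p$ observed factors:
\begin{align}\label{model}
\bm Y_t=\bm\alpha+{\bf B}\bm f_t+\bm\varepsilon_t,\qquad t=1,\dots,T.
\end{align}
Here $\bm\alpha\in\mathbb R^N$ contains the intercepts, ${\bf B}$ contains the betas, and the errors have covariance matrix $\bms$. The factors price the securities correctly if the intercepts vanish, so one tests
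\begin{align*}
H_0:\bm\alpha=\bm0\quad\text{versus}\quad H_1:\bm\alpha\ne\bm0 .
\end{align*}
The natural measure of signal strength is $\rho^2=T\bm\alpha^\top\bms^{-1}\bm\alpha$, which governs the power of the classical test of \citet{GRS}.

Three families of tests are used when $N$ is large. Sum-type tests, such as that of \citet{PY}, need $\rho^2$ of order $\sqrt N$. Max-type tests, such as that of \citet{FLLM}, need only $m\log N$ when $m$ alphas are nonzero. Combined tests aim at the better of the two \citep{FLY,YYX}. Recent variants use $L_q$ norms \citep{ZMF} or ridge regularization \citep{ZZ}. With Gaussian noise and a known basis, $\min(\sqrt N,m)$ is the optimal rate up to a logarithm \citep{Baraud,CCT}.

\citet{ZZFW} look for sparsity in another basis. They model the errors as $\bms^{1/2}\bm\xi_t$, where the shocks $\bm\xi_t$ have independent components. They whiten the $t$-ratios before taking the maximum, and they study alternatives that are sparse after whitening. In effect, a few shocks carry a premium. This hypothesis is attractive because it survives repackaging of the securities into portfolios, whereas sparsity of $\bm\alpha$ does not. However, whitening recovers the shocks only because the mixing matrix is taken to be the symmetric root of $\bms$, and that property does not survive repackaging. In general
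\begin{align}\label{icm}
\bm\varepsilon_t=\A\bm\xi_t,\qquad \bm\alpha=\A\tilde{\bm\alpha},\qquad \tilde{\bm\alpha}\text{ has $m$ nonzero entries},
\end{align}
and $\bms=\A\A^\top$ determines $\A$ only up to a rotation. This raises the question whether such sparsity is of any use when $\A$ is unknown, especially when $T\ll N$.

We show that the answer depends on the tail index $\nu$ of the shocks. We assume that $\A$ is well conditioned, that the shocks are independent over time, and that $T$ is polynomial in $N$. Power is averaged over the direction of the $m$ premia. For $2<\nu<4$, the optimal rate for $\rho^2$ is, up to logarithmic factors,
\begin{align}\label{rate}
\psi=\min(\sqrt N,\,m\kappa),\qquad
\kappa=\max\Big[1,\ \min\Big\{\Big(\frac NT\Big)^{2/(4-\nu)},\ \frac{N}{(mT)^{2/\nu}}\Big\}\Big].
\end{align}
Thus $\kappa$ is the price of not knowing the basis. Take $\nu=3$, the value often reported for stock returns \citep{Plerou}, and $m=1$. Then $\psi=(N/T)^2$ for $N^{3/4}\le T\le N$, which runs all the way from the sum-type rate to the max-type rate. For $\nu\ge4$, by contrast, sparsity gains at most logarithmic factors when $T\le N/\log^6N$, and the known-basis rate is attained up to such factors when $T\ge N\log N$.

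The closest testing results concern sparse means under correlated noise \citep{HJ,CLX,KG}, where the basis of sparsity is known. Work on alphas under heavy tails, such as \citet{LFM}, seeks protection against large observations. Here they are the source of information about the basis. In independent component analysis, \citet{AGNR} recover $\A$ under heavy tails from polynomially many observations. Under more than eight moments, \citet{AY} show that $T$ of order $N$ is necessary and sufficient for estimating $\A$. Our test does not estimate $\A$. It builds a short list of portfolios, one of which is weakly correlated with a priced shock. To our knowledge, neither bound in (\ref{rate}) has appeared before.

Section 2 presents the test and the theorems. Section 3 illustrates the rate and Section 4 concludes. The proofs are in the Appendix.

\section{The test procedure}

Write $L=\log N$ and let $\bm a_1,\dots,\bm a_N$ be the columns of $\A$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The numbers $p$, $\nu>2$ and $K\ge2$ are fixed, and positive constants $c,C$ depend only on them. Limits are taken as $N\to\infty$, and inequalities are asserted for large $N$. We use the following assumptions.
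\begin{itemize}
\item[(A1)] $\bm\varepsilon_t=\A\bm\xi_t$, where $\A$ is $N\times N$ with singular values in $[1/K,K]$. The $\xi_{it}$ are independent over $i$ and $t$, with mean zero and variance one.
\item[(A2)] $K^{-1}x^{-\nu}\le P(|\xi_{it}|>x)\le Kx^{-\nu}$ for all $x\ge K$.
\item[(A3)] $N^{1/K}\le T\le N^K$ and the factors are nonrandom. For every set $I$ of at least $T/L^3$ consecutive periods, $d_I=\bm1^\top{\bf M}_I\bm1\ge|I|/K$, where ${\bf M}_I$ projects off the factors observed in $I$.
\end{itemize}
Assumption (A1) imposes no sparsity on $\A$ or $\bms$. Assumption (A2) requires neither symmetry nor identical distributions, and it covers the standardized Student $t_\nu$ law when $K$ is large. Random factors that are independent of the errors are handled by conditioning.

For a set $\M\subset\{1,\dots,N\}$ of size $m\ge1$, we consider the alternative
\begin{align}\label{alt}
\bm\alpha=\frac{\rho}{\sqrt T}\sum_{i\in\M}\vartheta_i\bm a_i,\qquad
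\bm\vartheta\text{ uniform on the unit sphere of }\mathbb R^{\M},
\end{align}
with $\bm\vartheta$ independent of the errors. Only this direction is averaged over. The statements on power below are uniform in $\A$, ${\bf B}$, $\M$ and the laws of the shocks. For $m=1$ they hold for both signs of the premium.

\subsection{Max-type test}

We learn portfolios on the first half of the sample and test them on the second half. From the first half, form $n_0=\lfloor T/(2p+4)\rfloor$ disjoint groups of $p+2$ periods. In group $s$ choose a unit vector $(c_t)$ with $\sum_tc_t=0$ and $\sum_tc_t\bm f_t=\bm0$, and put
\[
\bm X_s=\sum_tc_t\bm Y_t=\sum_tc_t\bm\varepsilon_t .
\]
These vectors are independent and do not involve $\bm\alpha$ or ${\bf B}$. Call $s$ \emph{regular} if $\|\bm X_s\|^2\le NL$. For a set $U$ of indices, $\X_U$ is the matrix with columns $\bm X_s$, $s\in U$. Let
\[
J=\lceil(\log L)^2\rceil,\qquad n=\lfloor\min(n_0,N)/(2J+3)\rfloor,\qquad\tau=L^7\sqrt N .
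\]
Fix disjoint batches $I_*$ and $I_j,\tilde I_j$ $(0\le j\le J)$ of $n$ indices each, and an integer $1\le r\le\lceil L\rceil$.

The following heuristic guides the construction. A given shock exceeds $v$ in about $nv^{-\nu}$ periods. Averaging these periods, with the right signs, gives a portfolio whose squared correlation with the shock is about $nv^{2-\nu}/N$. This portfolio recognizes the shock in new periods once its size exceeds $v_+=(Nv^{\nu-2}/n)^{1/2}$. For $\nu<4$ the map $v\mapsto v_+$ has an attracting fixed point with $v^2=(N/n)^{2/(4-\nu)}$. The difficulty is that the selected periods are contaminated by large values of other shocks, whose loadings need not be orthogonal to those of the given shock. Steps 2 and 3 control this contamination.

\medskip\noindent{\bf Step 1 (seeding).} Choose $r$ distinct seeds in $I_*$ and a threshold $\tau_0\in\{1,2,4,\dots\}$ with $\tau_0\le N$. Let $U_0$ consist of the regular $t\in I_0$ such that $|\bm X_s^\top\bm X_t|\ge\tau_0$ for every seed $s$. Define $\tilde U_0\subset\tilde I_0$ in the same way. Set $j=0$.

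\medskip\noindent{\bf Step 2 (filtering).} Write $(U,\tilde U)=(U_j,\tilde U_j)$, $q=\lceil L^4\rceil$ and $\lambda=qNL^4|U|$. For $s\in\tilde U$ put $\bm y_s=\X_U^\top\bm X_s$ and $w_s=1$. While ${\bf C}=\sum_sw_s\bm y_s\bm y_s^\top$ has at least $q$ eigenvalues $\ge\lambda$, do the following. Let ${\bf Q}$ be the pseudo-inverse of the spectral truncation of ${\bf C}$ to its $q$ largest eigenvalues, let $\pi_s=\bm y_s^\top{\bf Q}\bm y_s$, and multiply every positive $w_s$ by
\[
1-\pi_s/\max\{\pi_{s'}:w_{s'}>0\}.
\]
Each round sets a weight to zero, so the loop ends. Then let ${\bf P}$ project onto the eigenvectors of ${\bf C}$ with eigenvalues $\ge\lambda$.

The \emph{candidates} are the unit vectors $\pm{\bf P}\bm y_s/\|{\bf P}\bm y_s\|$, $s\in\tilde U$, counted with multiplicity. A candidate is \emph{popular} if at least $|\tilde U|/L^4$ candidates lie within distance $1/(5L)$ of it. Take a maximal family of popular candidates with mutual distances above $2/(5L)$. It has at most $2L^4$ members. Choose one of them, $\hat{\bm x}_j$. If $j=J$, output the portfolio $\X_U\hat{\bm x}_J/\|\X_U\hat{\bm x}_J\|$ and stop.

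\medskip\noindent{\bf Step 3 (growing).} Let $H=NL^2|U|$ and
\[
\mathcal W=\{\bm\omega\in\mathbb R^U:\|\bm\omega\|\le1,\ \bm\omega^\top\hat{\bm x}_j\ge1/L\}.
\]
Start from $\bm\omega=\hat{\bm x}_j$ and go through $t\in I_{j+1}$ in order, with $\bm h_t=\X_U^\top\bm X_t$. Call $t$ \emph{eligible} if it is regular and $\|\bm h_t\|^2\le H$. If $t$ is eligible and $|\bm\omega^\top\bm h_t|\ge\tau$, put $t$ in $U_{j+1}$ and replace $\bm\omega$ by the Euclidean projection onto $\mathcal W$ of
\[
\bm\omega-\frac{\tau}{2H}\,\sgn(\bm\omega^\top\bm h_t)\,\bm h_t .
\]
Restart from $\bm\omega=\hat{\bm x}_j$ and obtain $\tilde U_{j+1}$ from $\tilde I_{j+1}$ in the same way. Increase $j$ by one and return to Step 2.

\medskip
Step 1 resembles the neighbourhood intersections used in dictionary learning by \citet{AGM}. Step 2 adapts the SIFT filter of \citet{SIFT} to a rank-one signal. Step 3 is a projected perceptron, analysed by the potential argument of \citet{Zink}.

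Let $\mathcal L$ contain the outputs of all possible choices in Steps 1 and 2, together with the vectors $\bm X_s/\|\bm X_s\|$, $s\le n_0$. Zero vectors and branches with an empty set are dropped. Since $(2L^4)^{J+1}=N^{o(1)}$,
\begin{align}\label{list}
|\mathcal L|\le N^{r+1}+N^K\le e^{2L^2}.
\end{align}
Computing $\mathcal L$ takes $N^{r+O(1)}$ arithmetic operations and eigendecompositions.

For a set $I$ of periods, let $\bm Z_I=d_I^{-1/2}\sum_{t\in I}({\bf M}_I\bm1)_t\bm Y_t$. This is $\sqrt{d_I}$ times the OLS estimator of $\bm\alpha$ on $I$. Split the second half of the sample into $2\lceil L^2\rceil+1$ consecutive blocks whose lengths differ by at most one. The max-type statistic is a maximum of medians over these blocks:
\[
T_{\max}=\max_{\bm u\in\mathcal L}\ \mathop{\rm median}_{I}\ (\bm u^\top\bm Z_I)^2 .
\]

\begin{theorem}\label{th1}
Suppose that (A3) holds and that the $\bm\varepsilon_t$ are independent and centered, with $\|{\rm Cov}(\bm\varepsilon_t)\|\le K^2$. Then $P_{H_0}(T_{\max}>L)\to0$.
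\end{theorem}

The size is therefore controlled without the independent component model. The second part of the next theorem uses the condition
\begin{align}\label{seed}
\min(T,N)\ge N^{\nu(1+1/r)/4}L^{22}.
\end{align}

\begin{theorem}\label{th2}
Let (A1)--(A3) hold with $2<\nu<4$. There is a constant $C$ such that $P(T_{\max}>L)\to1$ under (\ref{alt}) in each of the following cases:
\begin{itemize}
\item[(a)] $\rho^2\ge L^Cm\max\{1,N/(mT)^{2/\nu}\}$;
\item[(b)] $\rho^2\ge L^Cm\max\{1,(N/T)^{2/(4-\nu)}\}$ and (\ref{seed}) holds.
\end{itemize}
\end{theorem}

\subsection{Adaptive test}

For dense alternatives we use a cross-product statistic in the spirit of \citet{CQ}. Let $\bm Z',\bm Z''$ be the vectors $\bm Z_I$ of the two halves of the sample, and define
\[
T_{\rm sum}=N^{-1/2}\bm Z'^\top\bm Z'',\qquad \phi_r=1\{\max(T_{\max},T_{\rm sum})>L\}.
\]
Apart from the choice of $r$, this test involves none of $m$, $\nu$, $K$ and $\bms$.

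\begin{theorem}\label{th3}
Under the conditions of Theorem \ref{th1}, the size of $\phi_r$ tends to zero. If (A1)--(A3) hold with $2<\nu<4$, there is a constant $C$ such that the power of $\phi_r$ against (\ref{alt}) tends to one whenever $\rho^2\ge L^C\psi$, provided that either $r=\lceil L\rceil$ or (\ref{seed}) holds.
\end{theorem}

The choice $r=\lceil L\rceil$ works in all cases and takes quasi-polynomial time. If $T\ge N^b$ with $b>\nu/4$, any fixed $r$ with $\nu(1+1/r)/4<\min(b,1)$ satisfies (\ref{seed}) and gives a polynomial-time test. Because its size vanishes, $\phi_r$ can be added to any existing test as a power enhancement component in the sense of \citet{FLY}.

\subsection{Optimality}

Consider the submodel in which the $\xi_{it}$ are i.i.d.\ standardized Student $t_\nu$ variables, $\A$ is orthogonal, ${\bf B}$ is known and $\M=\{1,\dots,m\}$. In particular $\bms={\bf I}_N$ is known. We call $\rho$ \emph{undetectable} if every sequence of tests $\phi$ in this submodel satisfies
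\[
\inf_{\A}\E_{(\ref{alt})}\,\phi\ \le\ \sup_{\A}\E_{H_0}\,\phi+o(1).
\]

\begin{theorem}\label{th4}
Let $2<\nu<4$ and $T\le N^K$. If $\rho^2\le\psi L^{-9-10/(4-\nu)}$, then $\rho$ is undetectable.
\end{theorem}

Theorems \ref{th3} and \ref{th4} identify (\ref{rate}) as the optimal rate up to logarithmic factors. With lighter tails, the gradual improvement in $T$ is replaced by a jump.

\begin{theorem}\label{th5}
Let $\nu\ge4$ and $T\le N^K$.
\begin{itemize}
\item[(a)] If $\rho^2\le\min(\sqrt N,m)/L^9$, or if $T\le N/L^6$ and $\rho^2\le\sqrt N/L^9$, then $\rho$ is undetectable.
\item[(b)] Under (A1)--(A3) there are a constant $C$ and a test, depending on $\nu$, with the following properties. Its size tends to zero. Its power against (\ref{alt}) tends to one if $\rho^2\ge L^2\sqrt N$, or if $T\ge NL$ and $\rho^2\ge L^Cm$.
\end{itemize}
\end{theorem}

The test in part (b) uses exhaustive search, and we make no claim about its running time.

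\section{Illustration}

Let $T=N^b$ and $m=N^\beta$, and write the optimal rate as $N^{\chi+o(1)}$. Table \ref{t1} gives values of $\chi$ computed from the theorems.

\begin{table}[ht]
\centering
\caption{\label{t1}The exponent $\chi$. Sum-type tests correspond to $\chi=0.50$.}
\medskip
\begin{tabular}{c|cccc|cccc}
\hline\hline
&\multicolumn{4}{c|}{$m=1$}&\multicolumn{4}{c}{$m=N^{1/4}$}\\
$b$&0.7&0.8&0.9&1.1&0.7&0.8&0.9&1.1\\\hline
$\nu=2.5$&0.40&0.27&0.13&0&0.49&0.41&0.33&0.25\\
$\nu=3$&0.50&0.40&0.20&0&0.50&0.50&0.45&0.25\\
$\nu\ge4$&0.50&0.50&0.50&0&0.50&0.50&0.50&0.25\\
\hline\hline
\end{tabular}
\end{table}

There is a second transition at $\nu=3$. Let $\nu/4<b<1$. The term $N/(mT)^{2/\nu}$ in (\ref{rate}) comes from the single largest realization of a priced shock. It is smaller than both $(N/T)^{2/(4-\nu)}$ and $\sqrt N/m$ exactly when
\[
\frac{(\nu-2)(4b-\nu)}{2(4-\nu)}<\beta<\frac{4b-\nu}{2(\nu-2)} .
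\]
This interval is nonempty if and only if $\nu<3$.

\section{Conclusion}

Under (A1)--(A3), the tails of the shocks determine how much a test can gain from the fact that only a few of them are priced. Knowing the covariance matrix changes the rate by at most logarithmic factors.

Several questions remain open. The powers of $\log N$ in our procedure are large, so the results are asymptotic, and we report no simulations. For $\nu\ge4$ we have not resolved the window $N/L^6<T<NL$. For $m>1$ we do not know whether (\ref{rate}) is attainable for every direction of the premia rather than on average. It would also be useful to allow serial dependence and common volatility.

\section{Appendix}

\subsection{Proof of Theorem \ref{th1}}

Condition on the first half of the sample and fix $\bm u\in\mathcal L$. For any $\bm\alpha$, the variables $\bm u^\top(\bm Z_I-\sqrt{d_I}\bm\alpha)$ are independent across blocks and centered, with variance at most $K^2$. Each has square above $L$ with probability at most $K^2/L$. This happens for a majority of the blocks with probability at most $(4K^2/L)^{L^2}\le e^{-3L^2}$. By (\ref{list}),
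\begin{align}\label{med}
P\Big[\max_{\bm u\in\mathcal L}\mathop{\rm median}_I\{\bm u^\top(\bm Z_I-\sqrt{d_I}\bm\alpha)\}^2>L\Big]\le e^{-L^2}.
\end{align}
Take $\bm\alpha=\bm0$. \hfill$\Box$

\subsection{Some useful lemmas}

The first lemma is known. Part (a) follows from the matrix Chernoff inequality \citep[Theorem 1.1]{Tropp}, and part (b) is Theorem 2.1 of \citet{BT}.

\begin{lemma}\label{le1}
(a) Let $\bm y_s$ be independent vectors of dimension at most $N$, with $\|\bm y_s\|^2\le b$ and $\|\sum_s\E\bm y_s\bm y_s^\top\|\le\mu$. Then $P(\|\sum_s\bm y_s\bm y_s^\top\|>2\mu+2bL)\le1/N$.

(b) Let $\Delta$ be a sum of square-integrable martingale differences. Let $[\Delta]$ be the sum of their squares and $\langle\Delta\rangle$ the sum of their conditional variances. Then, for $x,y>0$,
\[
P(|\Delta|\ge x,\ [\Delta]+\langle\Delta\rangle\le y)\le2e^{-x^2/(2y)}.
\]
\end{lemma}

In the rest of this subsection (A1)--(A3) hold. Put $\bar{\bm a}_i=\bm a_i/\|\bm a_i\|$ and write
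\[
\bm X_s=z_{is}\bar{\bm a}_i+\bm e_{is},\qquad z_{is}=\|\bm a_i\|\sum_tc_t\xi_{it}.
\]
The vector $\bm e_{is}$ is centered and independent of $z_{is}$, and $\|{\rm Cov}(\bm e_{is})\|\le K^2$.

\begin{lemma}\label{le2}
(a) For every unit vector $\bm u$ and every $x\ge2K$,
\[
P(|\bm u^\top\bm X_s|>x)\le C\big(\|\A^\top\bm u\|_\infty^{\nu-2}x^{-\nu}+x^{-\nu-1}\big).
\]
In particular, $P(|\bm u^\top\bm X_s|>x)\le Cx^{-\nu}$ for all $x>0$.

(b) There is $C_1>1$ such that $cx^{-\nu}\le P(x\le|z_{is}|\le C_1x)\le Cx^{-\nu}$ for all $x\ge C_1$.
\end{lemma}

\proof (a) Write $\bm u^\top\bm X_s=\sum_lw_l\xi_l$, where $\|\bm w\|\le K$ and $\|\bm w\|_\infty\le\|\A^\top\bm u\|_\infty$. Some term exceeds $x$ in absolute value with probability at most $Cx^{-\nu}\sum_l|w_l|^\nu$. The sum of the other terms has mean at most $K^2/x\le x/2$ in absolute value. By Rosenthal's inequality, its central absolute moment of order $\nu+1$ is at most $C(1+x\sum_l|w_l|^\nu)$. Apply Markov's inequality and $\sum_l|w_l|^\nu\le K^2\|\bm w\|_\infty^{\nu-2}$.

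(b) The same argument gives $P(|z_{is}|\ge x)\le Cx^{-\nu}$. Some $|c_t|$ is at least $(p+2)^{-1/2}$. With probability at least $3/4$, the remaining terms of $\sum_tc_t\xi_{it}$ add up to at most $2$ in absolute value. So (A2) gives $P(|z_{is}|\ge x)\ge cx^{-\nu}$ for large $x$. Now take $C_1$ large. \hfill$\Box$

\begin{lemma}\label{le3}
With probability tending to one, there are $\bm u\in\mathcal L$ and $i\in\M$ with
\[
(\bm u^\top\bar{\bm a}_i)^2\ge L^{-C}\min\{1,(mT)^{2/\nu}/N\}.
\]
\end{lemma}

\proof Let $w=\min\{\sqrt N,(mn_0/L)^{1/\nu}\}$, which tends to infinity. Take $\M'\subset\M$ of size $m'=\min(m,\lfloor c'w^\nu\rfloor)$, with $c'$ a small constant. For $i\in\M'$, let $F_{is}$ be the event that $i$ is the only index in $\M'$ with $w\le|z_{is}|\le C_1w$, that $|\bar{\bm a}_i^\top\bm e_{is}|\le w/2$, and that $\|\bm e_{is}\|^2\le NL$. Independence, Lemma \ref{le2}(b) and Markov's inequality give $P(F_{is})\ge cw^{-\nu}$.

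These events are disjoint in $i$ and independent in $s$, and $n_0m'w^{-\nu}\ge c\min(L,n_0)\to\infty$. So one of them occurs with probability tending to one. On $F_{is}$, the vector $\bm u=\bm X_s/\|\bm X_s\|$ has $(\bm u^\top\bar{\bm a}_i)^2\ge cw^2/(NL)$. \hfill$\Box$

\medskip
The next lemma is the main step of the upper bound.

\begin{lemma}\label{le4}
Let $2<\nu<4$, assume (\ref{seed}), and fix $i$. With probability tending to one, there is $\bm u\in\mathcal L$ with
\[
(\bm u^\top\bar{\bm a}_i)^2\ge L^{-C}\min\{1,(T/N)^{2/(4-\nu)}\}.
\]
\end{lemma}

\proof Write $\bm a=\bar{\bm a}_i$, $z_s=z_{is}$, $\bm e_s=\bm e_{is}$ and $\eta_s=\bm a^\top\bm X_s$. Put $\Lambda=J^2=L^{o(1)}$. Since $\nu<4$, we have $\Lambda L^\nu=o(L^4)$.

\medskip\noindent\emph{The levels.} Let $c_0\le1$ and $C_0$ be such that the probability in Lemma \ref{le2}(b) lies between $4c_0x^{-\nu}$ and $C_0x^{-\nu}/2$. Let $C_2=8/\sqrt{c_0}$ and define
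\begin{align}\label{rec}
v_0=(n/L^{18})^{1/\nu},\qquad k_j=nv_j^{-\nu},\qquad v_{j+1}=\frac{C_2L\tau}{\sqrt{k_j}\,v_j}.
\end{align}
As $n\ge\min(T,N)/L$, condition (\ref{seed}) gives $v_0^4\ge N^{1+1/r}L^3$. Define $v_*$ by $nv_*^{4-\nu}=C_2^2L^{16}N$. Then $v_*\ge L^8$, and $v_0\ge v_*$ because $k_0v_0^4\ge L^{21}N$. The recursion reads
\[
\log(v_{j+1}/v_*)=(\nu/2-1)\log(v_j/v_*).
\]
Hence $v_j$ decreases, $k_j$ increases, and
\begin{align}\label{par}
L^8\le v_j\le\sqrt N,\qquad k_j\ge L^{18},\qquad k_jv_j^4\ge L^{16}N,\qquad v_J\le2v_* .
\end{align}

We follow one branch of the construction. Its seeds are the first $r$ indices $s\in I_*$ with $v_0\le|z_s|\le C_1v_0$. They exist with probability tending to one, since $k_0=L^{18}$. We condition throughout on values of $z_s$, $s\in I_*$, for which they exist. The threshold is the $\tau_0$ that lies in $(v_0^2/4,v_0^2/2]$. Define
\[
V_j=\{s\in I_j:v_j\le|z_s|\le C_1v_j\},\qquad
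S_j=\{s\in V_j\cap U_j:|\bm a^\top\bm e_s|\le v_j/2\},
\]
and define $\tilde V_j,\tilde S_j$ likewise. Put $\bm x_j=\X_{U_j}^\top\bm a=(\eta_s)_{s\in U_j}$. We say that level $j$ \emph{succeeds} if all earlier levels succeed and
\begin{itemize}
\item[(i)] $|V_j|,|\tilde V_j|\le C_0k_j$ and $|S_j|,|\tilde S_j|\ge c_0k_j$;
\item[(ii)] $|U_j|,|\tilde U_j|\le\Lambda L^\nu k_j$;
\item[(iii)] $\|\X_{U_j}\|^2\le NL^3$ and $\|\bm x_j\|^2\le2\Lambda L^{\nu-2}k_jv_j^2$;
\item[(iv)] the family in Step 2 has a member within distance $1/(2L)$ of $\bm x_j/\|\bm x_j\|$.
\end{itemize}
The branch takes the first such member as $\hat{\bm x}_j$. Note that (i) implies
\begin{align}\label{xlow}
\|\bm x_j\|\ge\sqrt{c_0k_j}\,v_j/2 .
\end{align}
We show that each level is the first to fail with probability $O(1/\Lambda)$. Then all levels succeed with probability $1-O(1/J)$.

The batches are revealed in the order $I_*,I_0,\tilde I_0,I_1,\dots$. Within a batch we first reveal all $z_s$, and then the $\bm e_s$ one at a time. We prove (i) and (ii) for $I_j$; the proofs for $\tilde I_j$ are identical.

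By Chebyshev's inequality, $2c_0k_j\le|V_j|\le C_0k_j$ except with probability $O(1/k_j)$. Each $t\in V_j$ is regular and has $|\bm a^\top\bm e_t|\le v_j/2$ except with probability $O(1/L)$. By Markov's inequality applied to $|V_j\setminus S_j|$, claim (i) follows once we show that each $t\in V_j$ also meets the other selection criteria except with probability $O(1/L)$.

\medskip\noindent\emph{Claims (i) and (ii) at level 0.} Condition on the $z$'s in $I_0$. For a seed $s$ and $t\in V_0$, the variable $\bm X_s^\top\bm X_t-z_sz_t$ has second moment at most $C(v_0^2+N)\le CN$. So $|\bm X_s^\top\bm X_t|\ge v_0^2/2\ge\tau_0$ for all seeds, except with probability $CrN/v_0^4=O(L^{-2})$. This gives (i).

For (ii) we drop this conditioning and use $\bm X_s^\top\bm X_t=z_s\eta_t+\bm e_s^\top\bm X_t$. A regular $t$ with $|\eta_t|\le v_0/(8C_1)$ is selected only if $|\bm e_s^\top\bm X_t|\ge v_0^2/8$ for every seed. Given $\bm X_t$, this has probability at most $(64K^2NL/v_0^4)^r\le1/N$. With Lemma \ref{le2}(a) we get $\E|U_0|\le Ck_0+1$, and (ii) follows from Markov's inequality.

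\medskip\noindent\emph{Claim (iii) at any level.} Apply Lemma \ref{le1}(a) to the vectors $\bm X_s1\{s\text{ is regular}\}$, $s\in I_j$. This gives $\|\X_{U_j}\|^2\le2K^2n+2NL^2\le NL^3$. By Lemma \ref{le2}(a),
\[
\E\sum_{s\in I_j}\eta_s^21\{|\eta_s|>v_j/L\}\le Cn(v_j/L)^{2-\nu}=CL^{\nu-2}k_jv_j^2 .
\]
The other indices contribute at most $|U_j|v_j^2/L^2$ to $\|\bm x_j\|^2$. Markov's inequality and (ii) give the claim.

\medskip\noindent\emph{Claim (iv) at any level.} Drop the subscript $j$. We have $\bm y_s=z_s\bm x+\bm b_s$ with $\bm b_s=\X_U^\top\bm e_s$. Condition on the data up to $I_j$ and on the $z$'s in $\tilde I_j$, and assume the parts of (i)--(iii) that these determine. The $\bm b_s$, $s\in\tilde V$, are then independent, with
\[
\|\E\bm b_s\bm b_s^\top\|\le K^2NL^3,\qquad\E\|\bm b_s\|^2\le K^2NL|U| .
\]
Except with probability $O(1/L)$, at most $c_0k/2$ of them have $\|\bm b_s\|^2>NL^2|U|$. Let $G$ be $\tilde S$ with these indices removed. Apply Lemma \ref{le1}(a) to the vectors $\bm b_s1\{\|\bm b_s\|^2\le NL^2|U|\}$, $s\in\tilde V$. Outside an event of probability $O(1/L)$, claims (i)--(iii) therefore imply
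\begin{align}\label{good}
|G|\ge c_0k/2,\qquad\Big\|\sum_{s\in G}\bm b_s\bm b_s^\top\Big\|\le CNL^3|U|\le\lambda/q .
\end{align}

The rest of this step is deterministic. In each round of the filter, $\sum_{s\in\tilde U}w_s\pi_s={\rm tr}({\bf QC})=q$. The matrix with rows $\sqrt{w_s}\,\bm y_s^\top{\bf Q}^{1/2}$, $s\in G$, has operator norm at most one. Its squared Frobenius distance from the matrix with rows $\sqrt{w_s}\,z_s\bm x^\top{\bf Q}^{1/2}$, which has rank at most one, is at most $(\lambda/q)\,{\rm tr}\,{\bf Q}\le1$. By the Eckart--Young theorem, $\sum_{s\in G}w_s\pi_s\le2$. So $G$ bears at most a fraction $2/q$ of the weight removed in each round. In total it loses at most $2|\tilde U|/q=o(k)$, and at the end $\sum_{s\in G}w_s\ge|G|/2$.

For a unit vector $\bm\varphi$ with ${\bf P}\bm\varphi=\bm0$ we have $\sum_{s\in G}w_s(\bm y_s^\top\bm\varphi)^2\le\lambda$. Together with (\ref{good}) and $|z_s|\ge v$, this gives
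\[
\|\bm x-{\bf P}\bm x\|\,v\sqrt{|G|/2}\le2\sqrt\lambda .
\]
Since ${\bf P}$ has rank below $q$, we also have $\sum_{s\in G}\|{\bf P}\bm b_s\|^2\le\lambda$. So at least half of the $s\in G$ satisfy $\|{\bf P}\bm b_s\|^2\le2\lambda/|G|$. For these, by (\ref{par}), (\ref{xlow}) and (ii),
\[
\frac{\|{\bf P}\bm y_s/z_s-\bm x\|^2}{\|\bm x\|^2}\le\frac{C\lambda}{k^2v^4}\le\frac{NL^{12}}{kv^4}\le L^{-4}.
\]
Thus at least $|G|/2\ge|\tilde U|/L^4$ candidates lie within $1/(10L)$ of $\bm x/\|\bm x\|$, and each of them is popular. By maximality, a member of the family lies within $2/(5L)+1/(10L)=1/(2L)$ of $\bm x/\|\bm x\|$.

\medskip\noindent\emph{Claim (i) at level $j+1$.} Suppose that level $j$ succeeds, and again drop the subscript $j$. By (iv), every $\bm\omega\in\mathcal W$ has $\bm\omega^\top\bm x\ge\|\bm x\|/(2L)$. So $v_{j+1}\bm\omega^\top\bm x\ge2\tau$ by (\ref{rec}) and (\ref{xlow}). Let $t\in V_{j+1}$ and write $\bm h_t=z_t\bm x+\X_U^\top\bm e_t$. By (iii),
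\[
\|z_t\bm x\|^2\le C\Lambda L^\nu\tau^2\le NL^{18}\le H/4 .
\]
The current $\bm\omega$ is determined before $\bm e_t$ is revealed. By Markov's inequality, $\|\X_U^\top\bm e_t\|^2\le H/4$ and $|\bm\omega^\top\X_U^\top\bm e_t|\le\tau$ except with conditional probability $O(1/L)$. Then $\|\bm h_t\|^2\le H$ and $|\bm\omega^\top\bm h_t|\ge\tau$, as required.

\medskip\noindent\emph{Claim (ii) at level $j+1$.} We compare the perceptron with the weights
\[
\omega_s^*=|V|^{-1/2}\,\sgn(z_s)1\{s\in S\},\qquad s\in U,
\]
which ignore the contamination. If level $j$ succeeds, then $\bm\omega^{*\top}\bm x\ge c\sqrt kv$. By (iii) and $\nu<4$,
\[
\bm\omega^{*\top}\bm x/\|\bm x\|\ge c\Lambda^{-1/2}L^{1-\nu/2}\ge2/L .
\]
So $\bm\omega^*\in\mathcal W$ by (iv).

For $s\in V$ let $\bm D_s=\sgn(z_s)1\{s\in S\}\bm e_s$, which is known once $\bm e_s$ is revealed. Let $\bar{\bm D}_s$ be its conditional mean just before that. Then $\|\bar{\bm D}_s\|\le K$. For $t\in I_{j+1}$,
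\[
\bm\omega^{*\top}\bm h_t=\bm g^\top\bm X_t+|V|^{-1/2}\Delta_t,
\]
where
\[
\bm g=|V|^{-1/2}\Big(\bm a\sum_{s\in S}|z_s|+\sum_{s\in V}\bar{\bm D}_s\Big),\qquad
\Delta_t=\sum_{s\in V}(\bm D_s-\bar{\bm D}_s)^\top\bm X_t .
\]
Condition on $\bm X_t$, on the levels before $j$ and on the $z$'s in $I_j$, but not on the success of level $j$. Then $\Delta_t$ is a sum of martingale differences. For $s\in S$ we have $\bm e_s^\top\bm X_t=(\bm h_t)_s-z_s\eta_t$. Hence, if level $j$ succeeds and $t$ is eligible,
\[
[\Delta_t]+\langle\Delta_t\rangle\le2\sum_{s\in S}(\bm e_s^\top\bm X_t)^2+3K^2|V|\,\|\bm X_t\|^2\le Ck(NL^6+v^2\eta_t^2).
\]
The right side is fixed under the conditioning. Apply Lemma \ref{le1}(b) with this $y$ and $x=L\sqrt y$, and take a union bound over $t$. Outside an event of probability $2ne^{-L^2/2}$, success of level $j$ implies that every eligible $t$ satisfies
\[
|V|^{-1/2}|\Delta_t|\le CL(L^3\sqrt N+v|\eta_t|)\le\tau/4+\sqrt kv|\eta_t| ,
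\]
and therefore
\begin{align}\label{comp}
|\bm\omega^{*\top}\bm h_t|\le\tau/2+\Gamma_t,\qquad
\Gamma_t=\big(|\bm g^\top\bm X_t|+\sqrt kv|\eta_t|-\tau/4\big)_+ .
\end{align}

Let $\delta=\tau/(2H)$. Projection onto the convex set $\mathcal W$ does not increase the distance to $\bm\omega^*$. By (\ref{comp}), each selection thus reduces $\|\bm\omega-\bm\omega^*\|^2$ by at least
\[
2\delta(\tau-|\bm\omega^{*\top}\bm h_t|)-\delta^2H\ge\delta\tau/2-2\delta\Gamma_t .
\]
The initial squared distance is at most $4$, so
\[
|U_{j+1}|\le\frac{16H}{\tau^2}+\frac4\tau\sum_{t\in I_{j+1}}\Gamma_t .
\]
The first term is $16|U|/L^{12}\le k_{j+1}$. For the second, condition on the data up to level $j$. When that level succeeds, $\|\bm g\|\le C\sqrt kv$. By Lemma \ref{le2}(a) and (\ref{rec}), the second term then has mean at most $Cn(\sqrt kv/\tau)^\nu\le CL^\nu k_{j+1}$. Markov's inequality gives (ii) except with probability $O(1/\Lambda)$.

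\medskip\noindent\emph{The output.} If level $J$ succeeds, the output $\bm u$ satisfies
\[
\bm u^\top\bm a=\frac{\hat{\bm x}_J^\top\bm x_J}{\|\X_{U_J}\hat{\bm x}_J\|}\ge\frac{\|\bm x_J\|}{2\sqrt{NL^3}} .
\]
By (\ref{par}) and (\ref{xlow}), $(\bm u^\top\bm a)^2\ge cL^{13}/v_*^2$. The definition of $v_*$ and $n\ge\min(T,N)/L$ complete the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

Suppose that, with probability tending to one, some $\bm u\in\mathcal L$ and $i\in\M$ satisfy $(\bm u^\top\bar{\bm a}_i)^2\ge\gamma$. The list does not depend on $\bm\vartheta$, so $\bm u$ can be chosen independently of $\bm\vartheta$. A coordinate of $\bm\vartheta$ is below $(mL)^{-1/2}$ in absolute value with probability $O(L^{-1/2})$. By rotation invariance, with probability tending to one,
\[
(\bm u^\top\bm\alpha)^2\ge\frac{\rho^2}{TmL}\sum_{l\in\M}(\bm u^\top\bm a_l)^2\ge\frac{\rho^2\gamma}{K^2TmL}.
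\]
By (A3), every block has $d_I\ge cT/L^2$. Thus
\begin{align}\label{suff}
\rho^2\ge L^5m/\gamma
\end{align}
implies $d_I(\bm u^\top\bm\alpha)^2>4L$ for every block. Then (\ref{med}) gives $P(T_{\max}>L)\to1$. Lemma \ref{le3} supplies $\gamma$ in case (a), and Lemma \ref{le4} supplies it in case (b). \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

The vectors $\bm Z'$ and $\bm Z''$ are independent given $\bm\alpha$, and their covariance matrices have norm at most $K^2$. Under $H_0$, $\E T_{\rm sum}^2\le K^4$. With Theorem \ref{th1}, this proves the claim on size.

Under (\ref{alt}) and given $\bm\vartheta$, the product $\bm Z'^\top\bm Z''$ has mean at least $c\rho^2$ and variance at most $C(N+\rho^2)$. Hence
\begin{align}\label{sum}
P(T_{\rm sum}>L)\to1\quad\text{if }\rho^2\ge L^2\sqrt N .
\end{align}
If (\ref{seed}) holds, Theorem \ref{th2} and (\ref{sum}) cover all the terms of $\psi$. If $r=\lceil L\rceil$ and (\ref{seed}) fails, then $T\le eN^{\nu/4}L^{22}$, so $(N/T)^{2/(4-\nu)}\ge L^{-C}\sqrt N$. After enlarging $C$, the signal strengths in Theorem \ref{th2}(b) are then covered by (\ref{sum}). \hfill$\Box$

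\subsection{Proof of Theorem \ref{th4}}

Draw $\A$ from the Haar measure on the orthogonal group. It suffices to show that the laws of the data under $H_0$ and under (\ref{alt}) then have total variation distance $o(1)$. We add the premia one at a time and bound each change by the overlap of two posterior draws of the corresponding column of $\A$. Controlling such overlaps by a second moment is a familiar device in spiked matrix models; see \citet{PWBM} and \citet{EKJ}.

\medskip\noindent\emph{A Gaussian component.} Let $\sigma=1/L$. A standardized Student variable is $\sqrt\Omega$ times an independent standard normal variable, where $\Omega=(\nu-2)/\chi^2_\nu$. Since $P(\Omega<2\sigma^2)\le Ce^{-cL^2}$, replacing every $\Omega$ by $\max(\Omega,2\sigma^2)$ changes both laws by $o(1)$. After this change, $\xi_{it}$ is distributed as $\zeta_{it}$ plus an independent $N(0,2\sigma^2)$ variable. The $\zeta_{it}$ are i.i.d.\ and symmetric, with $P(|\zeta_{it}|>x)\le Cx^{-\nu}$.

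Let $\bm\zeta_i=(\zeta_{i1},\dots,\zeta_{iT})^\top$, and let ${\bf G}$, ${\bf G}'$ and $\bm g$ be independent standard Gaussian arrays. Put
\[
{\bf W}=\sum_{i=1}^N\bm a_i\bm\zeta_i^\top+\sigma{\bf G},\qquad\bm x=\sqrt T\bm\alpha/\sigma+\bm g .
\]
Under either hypothesis, the matrix with columns $\bm Y_t-{\bf B}\bm f_t$ has the law of
\[
{\bf W}+\sigma\bm x\bm1^\top/\sqrt T+\sigma{\bf G}'({\bf I}_T-\bm1\bm1^\top/T).
\]
So it suffices to compare the two laws of $({\bf W},\bm x)$.

\medskip\noindent\emph{One premium at a time.} Let $\mu_l=\rho^2\vartheta_l^2/\sigma^2$ and $\theta=\rho^2L^6/m$. With probability tending to one, $\max_l\vartheta_l^2\le L^2/m$, so that every $\mu_l\le\theta/L^2$. Condition on such values of the $\mu_l$. The signs $\epsilon_l$ of the $\vartheta_l$ remain independent and uniform.

Let $P_l$ be the law of $({\bf W},\sum_{h\le l}\epsilon_h\sqrt{\mu_h}\bm a_h+\bm g)$. We must compare $P_0$ with $P_m$. Fix $l$, and write $\bm a=\bm a_l$ and $\mu=\mu_l$. Let $\mathcal D$ be generated by ${\bf W},\bm a_1,\dots,\bm a_{l-1}$. Revealing $\mathcal D$ and the earlier signs can only increase the distance, so
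\[
2\,{\rm TV}(P_l,P_{l-1})\le\E\big|\E\{\ell_{\bm a}(\bm g)-1\mid\mathcal D,\bm g\}\big|,\qquad
\ell_{\bm a}(\bm g)=e^{-\mu/2}\cosh(\sqrt\mu\,\bm a^\top\bm g).
\]
Let $\mathcal G$ be any event determined by $\A$, the $\bm\zeta_i$ and ${\bf G}$. Let $(\bm a',1_{\mathcal G'})$ be a conditionally independent copy of $(\bm a,1_{\mathcal G})$ given $\mathcal D$, and put $R=\bm a^\top\bm a'$. The mean of $(\ell_{\bm a}-1)(\ell_{\bm a'}-1)$ over $\bm g$ is $\cosh(\mu R)-1$. Splitting on $\mathcal G$ and using the Cauchy--Schwarz inequality,
\begin{align}\label{tv}
{\rm TV}(P_l,P_{l-1})\le P(\mathcal G^c)+\big(\E[\{\cosh(\mu R)-1\}1_{\mathcal G}1_{\mathcal G'}]\big)^{1/2}.
\end{align}

Given $\mathcal D$, the vectors $\bm a_l,\dots,\bm a_N$ are exchangeable, and $\sum_{i\ge l}\bm a_i\bm a_i^\top$ is a known projection of rank $N-l+1$. Therefore
\begin{align}\label{r2}
\E R^2=\E\|\E(\bm a\bm a^\top\mid\mathcal D)\|_F^2=\frac1{N-l+1}.
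\end{align}
We shall prove that, uniformly in $l$,
\begin{align}\label{step}
{\rm TV}(P_l,P_{l-1})\le\frac{\mu_l}{\sqrt{N-l+1}}+o(1/m).
\end{align}
This implies the theorem. Indeed, $\E\mu_l=\rho^2L^2/m$ and $m^{-1}\sum_{l\le m}(N-l+1)^{-1/2}\le2/\sqrt N$. So the total distance is at most $2\rho^2L^2/\sqrt N+o(1)=o(1)$.

If $\theta\le L^2$, then $\mu\le1$ and $\cosh(\mu R)-1\le\mu^2R^2$. In this case (\ref{step}) follows from (\ref{tv}) and (\ref{r2}), with $\mathcal G$ the sure event. Assume from now on that $\theta>L^2$.

\medskip\noindent\emph{Large and small shocks.} For a level $v$, put
\[
B_2=\sum_t\zeta_{lt}^21\{|\zeta_{lt}|>v\},\qquad B_4=\sum_t\zeta_{lt}^41\{|\zeta_{lt}|\le v\}.
\]
We claim that
\begin{align}\label{dim}
m\le\sqrt N,\qquad T=o(N),\qquad\theta\le\sqrt N/L,
\end{align}
and that for a suitable $v$, except with probability $o(1/m)$,
\begin{align}\label{row}
\theta B_2/\sigma^2+B_4/\sigma^4\le CN/L .
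\end{align}
Let $D=10/(4-\nu)>5$ and $\kappa_0=\psi/m$. The hypothesis gives $\kappa_0\ge\theta L^{D+3}>L^{D+5}$. Hence $\kappa>1$ and
\[
\kappa_0=\min\{\sqrt N/m,\ (N/T)^{2/(4-\nu)},\ N/(mT)^{2/\nu}\},
\]
which proves (\ref{dim}). Take $v^2=\kappa_0/L^D$ and $w=(mTL)^{1/\nu}$. Except with probability $C/(mL)$, all $|\zeta_{lt}|$ are at most $w$. Lemma \ref{le1}(a) in dimension one then gives, except with a further probability $2/N$,
\[
B_4\le C(Tv^{4-\nu}+v^4L)\le CN/L^5,\qquad B_2\le C(Tv^{2-\nu}+w^2L)\le CNL^D/\kappa_0 .
\]
This proves (\ref{row}). The rest of the proof uses only (\ref{dim}) and (\ref{row}).

\medskip\noindent\emph{Reduction to rank one.} Let ${\bf V}=\sum_{i\ne l}\bm a_i\bm\zeta_i^\top$. Let $\mathcal F_0$ be generated by $\bm a_1,\dots,\bm a_{l-1}$, ${\bf V}$, all $|\zeta_{lt}|$, and the signs of those $\zeta_{lt}$ with $|\zeta_{lt}|>v$. Let $\mathcal F$ be generated by $\mathcal F_0$ and ${\bf W}$, so that $\mathcal D\subset\mathcal F$.

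By rotation invariance, given $\mathcal F_0$, the vector $\bm a$ is uniform on the unit sphere of the subspace orthogonal to $\bm a_1,\dots,\bm a_{l-1}$ and the columns of ${\bf V}$. This subspace has dimension $d\ge N-m-T\ge N/2$. The unrevealed signs are uniform and independent of each other and of $\bm a$. What remains to be observed is
\[
{\bf W}-{\bf V}=\bm a\bm\zeta_l^\top+\sigma{\bf G}.
\]
Let $\Psi$ be the likelihood ratio of its conditional law given $\mathcal F_0$ with respect to the law of $\sigma{\bf G}$. Let $\mathcal G\in\mathcal F$ be the event that (\ref{row}) holds and $\Psi\ge1/N$. Since $P(\Psi<1/N)\le1/N$, we have $P(\mathcal G^c)=o(1/m)$.

Let $R_1$ be the inner product of two independent draws of $\bm a$ given $\mathcal F$. Let $(\bm a,\bm\zeta)$ and $(\bm a^\dagger,\bm\zeta^\dagger)$ be independent draws of $(\bm a_l,\bm\zeta_l)$ given $\mathcal F_0$ only, and put $R_0=\bm a^\top\bm a^\dagger$. In Bayes' formula, the two posterior draws contribute a factor $\Psi^{-2}$, and the change of measure to the law of $\sigma{\bf G}$ contributes a factor $\Psi$. Under that law, the product of two Gaussian likelihood ratios has mean $\exp(R_0\bm\zeta^\top\bm\zeta^\dagger/\sigma^2)$. So for any function $f\ge0$,
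\begin{align*}
\E\{f(R_1)1(\Psi\ge1/N)\mid\mathcal F_0\}
&\le N\,\E\{f(R_0)\exp(R_0\bm\zeta^\top\bm\zeta^\dagger/\sigma^2)\mid\mathcal F_0\}\\
&\le N\,\E\Big\{f(R_0)\exp\Big(\frac{B_2|R_0|}{\sigma^2}+\frac{B_4R_0^2}{2\sigma^4}\Big)\,\Big|\,\mathcal F_0\Big\}.
\end{align*}
The second line averages over the unrevealed signs, using $\cosh x\le e^{x^2/2}$.

Take $f(x)=e^{\theta|x|}1\{\theta|x|>1\}$. When $\theta|R_0|>1$ we have $|R_0|\le\theta R_0^2$. On (\ref{row}), the total exponent is then at most
\[
\Big(\theta^2+\frac{\theta B_2}{\sigma^2}+\frac{B_4}{2\sigma^4}\Big)R_0^2\le\frac{dR_0^2}8\le\frac{dR_0^2}4-\frac{L^2}{16},
\]
by (\ref{dim}). The even moments of $R_0$ are at most those of $N(0,1/d)$, so $\E(e^{dR_0^2/4}\mid\mathcal F_0)\le\sqrt2$. We conclude that
\begin{align}\label{exp}
\E\{\cosh(\theta R_1)1_{\mathcal G}\}\le\cosh1+\sqrt2Ne^{-L^2/16}\le2 .
\end{align}

\medskip\noindent\emph{End of the proof.} For every integer $h\ge0$, Jensen's inequality gives
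\[
\E(R^{2h}1_{\mathcal G}1_{\mathcal G'})=\E\|\E(\bm a^{\otimes2h}1_{\mathcal G}\mid\mathcal D)\|^2
\le\E\|\E(\bm a^{\otimes2h}1_{\mathcal G}\mid\mathcal F)\|^2=\E(R_1^{2h}1_{\mathcal G}),
\]
where tensors carry the Euclidean norm. With (\ref{exp}), this yields $\E\{\cosh(\theta R)1_{\mathcal G}1_{\mathcal G'}\}\le2$. Since $\theta\ge L^2\mu$, separating the cases $\mu|R|\le1$ and $\mu|R|>1$ gives
\[
\cosh(\mu R)-1\le\mu^2R^2+2e^{1-L^2}\cosh(\theta R).
\]
Insert this in (\ref{tv}) and use (\ref{r2}) to obtain (\ref{step}). \hfill$\Box$

\subsection{Proof of Theorem \ref{th5}}

(a) Follow the proof of Theorem \ref{th4}. In the first case $\theta\le L^2$, and nothing changes. In the second case we need only check (\ref{dim}) and (\ref{row}) when $\theta>L^2$. Here $\theta\le\sqrt N/(mL^3)$ and $T\le N/L^6$, which gives (\ref{dim}). Since $P(|\zeta_{lt}|>x)\le Cx^{-4}$, the choices $v^2=\sqrt N/L^3$ and $w=(mTL)^{1/4}$ give, as before,
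\[
B_4\le C(TL+v^4L)\le CN/L^5,\qquad B_2\le C(T/v^2+w^2L)\le C\sqrt{mN}.
\]
These bounds imply (\ref{row}).

(b) We use the test of Section 2.2 with a different list. The bound (\ref{sum}) holds for every $\nu$, so it remains to treat $T\ge NL$. Let $v=\log L$ and
\[
\mathcal H=\Big\{\bm u:\|\bm u\|=1,\ n_0^{-1}\sum_{s\le n_0}1\{|\bm u^\top\bm X_s|>v\}\ge v^{-\nu-1/2}\Big\}.
\]
Let $\mathcal L$ be a maximal subset of $\mathcal H$ whose distinct members satisfy $|\bm u^\top\bm u'|\le1/v$. If it is empty or has more than $N^2$ members, set $T_{\max}=0$. The proof of (\ref{med}) applies, so the size tends to zero.

The sets $\{\bm x:|\bm u^\top\bm x|>v\}$ have VC dimension $O(N)$. By symmetrization and the entropy bound for VC classes \citep[Sections 2.3 and 2.6]{VW}, the frequencies in the definition of $\mathcal H$ differ from their means by $O_p(\sqrt{N/n_0})=o_p(v^{-\nu-1})$, uniformly in $\bm u$. With probability tending to one, Lemma \ref{le2} therefore has two consequences. First, every $\bar{\bm a}_i$ lies in $\mathcal H$, because
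\[
P(|\bar{\bm a}_i^\top\bm X_s|>v)\ge P(|z_{is}|\ge2v)\,P(|\bar{\bm a}_i^\top\bm e_{is}|<v)\ge cv^{-\nu}.
\]
Second, every $\bm u\in\mathcal H$ has $\|\A^\top\bm u\|_\infty^{\nu-2}\ge cv^{-1/2}$. As $\nu\ge4$, this gives $(\bm u^\top\bar{\bm a}_i)^2\ge2/v$ for some $i$.

Suppose that $h$ members of $\mathcal L$ satisfy the last inequality for the same $i$. The norm of their Gram matrix is at least $2h/v$ and at most $1+h/v$, so $h\le v$. Hence $|\mathcal L|\le Nv\le N^2$. By maximality, for every $i$ some $\bm u\in\mathcal L$ has $(\bm u^\top\bar{\bm a}_i)^2>v^{-2}$. The argument leading to (\ref{suff}), with $\gamma=v^{-2}$, completes the proof. \hfill$\Box$

\end{document}
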